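# Consistency in Anomaly Detection: The Exact Limit of SVDD and the One-Class SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

It has remained open whether the sphere computed by support vector data description (SVDD), which is also the decision region of the Gaussian one-class SVM, converges to the minimum volume set it is meant to estimate. The known consistency theorem concerns a different, lower threshold. We answer the question in the negative.

For every distribution with a density, with or without negative examples, the region fails to converge to any set of positive normal-class probability as the bandwidth vanishes. If the bandwidth vanishes slowly enough, we determine its exact weak limit. In the one-class case, a fraction $\min\{1,t/p(x)\}$ of the volume near $x$ is rejected, even at the mode of the density $p$. For a non-spherical Gaussian distribution, oracle tuning of the bandwidth and of $\nu$ does not restore consistency, as long as $\nu$ stays away from zero.

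We also prove that a larger sphere with the same center is a Parzen level set, up to an exponentially small change of level. It therefore attains the minimax rate of level set estimation for smoothness up to two.

**Keywords:** support vector data description, one-class SVM, anomaly detection, consistency, density level sets

## 1 Introduction and Background

An anomaly detector is a region $A\subset\mathbb R^d$ outside which observations are flagged. For a prescribed false alarm rate $\nu$, the natural target is the region of smallest volume, which is a level set of the density. SVDD and the one-class SVM are standard tools for estimating it (see, e.g., Gao et al., 2025). This paper determines what they estimate.

### 1.1 Related work

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$, where the label $+1$ marks normal examples. We assume that
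$$
P^+(B):=\Pr(X\in B,Y=1)=\int_Bp,\qquad P^-(B):=\Pr(X\in B,Y=-1)=\int_Bq ,
$$
and put $P=P^++P^-$. The one-class case is $q=0$. We write $P_n^\pm$ and $P_n$ for the empirical counterparts, $n_+$ for the number of positive examples, and $|B|$ for Lebesgue measure.

Let $K_\sigma(x)=(2\pi\sigma^2)^{-d/2}e^{-\|x\|^2/2\sigma^2}$. Let $\Phi$ be the feature map of the kernel $K_\sigma(x-x')$ into its reproducing kernel Hilbert space $H$. For $\nu,b>0$, the SVDD of Tax and Duin (2004) is
$$
\min_{a\in H,\ r\ge0}\ \nu r+\frac1n\sum_{Y_i=1}\big(\|\Phi(X_i)-a\|^2-r\big)_++\frac bn\sum_{Y_i=-1}\big(r-\|\Phi(X_i)-a\|^2\big)_+ . \tag{$\mathcal F$}
$$
Given a global minimizer, put $f(x)=\nu\langle a,\Phi(x)\rangle$ and $\rho=\frac\nu2(K_\sigma(0)+\|a\|^2-r)$. The accepted region is
$$
A=\{x:\|\Phi(x)-a\|^2\le r\}=\{f\ge\rho\}. \tag{1.1}
$$
It does not depend on the normalizing constant of the kernel.

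Without negative examples, (1.1) is the decision region of the one-class SVM of Schölkopf et al. (2001). They proved that $\nu$ lies between the fractions of training outliers and of support vectors, and they bounded the false alarm rate of an enlarged region. Campi and Garatti (2021) bounded the false alarm rate of SVDD itself from both sides in terms of the number of support vectors. Neither result says where the false alarms occur.

With negative examples, $(\mathcal F)$ is nonconvex (Görnitz et al., 2013). Liu et al. (2024) showed that it is equivalent to a convex quadratic program when $n\nu<n_+$, and characterized its global minimizers.

The closest work is that of Vert and Vert (2006). They fixed the offset in the one-class SVM, let $\sigma\to0$, and proved that $f$ converges in $L^2$ to the density truncated at the offset. They deduced that $\{f\ge\lambda\}$ is a consistent level set estimator for $\lambda$ *strictly below* the offset. The rates that follow from their bounds are slower than the minimax rates of Rigollet and Vert (2009).

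Thomas et al. (2015) found experimentally that (1.1) can estimate minimum volume sets poorly. They proposed training with a larger $\nu$ and recalibrating the threshold. Other estimators with consistency guarantees were given by Steinwart et al. (2005) and Scott and Nowak (2006).

### 1.2 Motivation

*The Decision Rule.* The threshold in (1.1) is exactly the height of the plateau of the truncated density. Convergence of $f$, even uniform convergence, says nothing about the sign of $f-\rho$ on that plateau. The standard decision rule is therefore not covered by the theorem of Vert and Vert.

*Bandwidth Selection.* Poor performance is often attributed to a poor bandwidth. It matters whether a good bandwidth exists.

*Rates and Negative Examples.* For lower thresholds, one would like to know whether the suboptimal rates come from the method or from its analysis, and what negative examples contribute.

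### 1.3 Contribution

For $0<\nu<\int p$, let $t>0$ be the unique solution of
$$
\int\min\{p,t\}=\nu . \tag{1.2}
$$

- *Exact Limit*: For arbitrary $p$ and $q$, if $\sigma\to0$ and $n\sigma^{2d}\to\infty$, the indicator of $A$ converges weakly to $(p-t)_+/(p+bq)$. This function is nowhere equal to one (Theorem 4).
- *Inconsistency*: No vanishing bandwidth sequence is consistent (Theorem 8). For non-spherical Gaussian data, no choice of $\sigma$ and $\nu\ge\nu_0>0$ from a grid of subexponential size is consistent (Corollary 10).
- *Optimal Rates for Larger Spheres*: Under regularity conditions, $f\to\min\{p,t\}$ uniformly. Below the level $t$, its level sets are sandwiched between nearly identical Parzen level sets (Theorem 12). This closes the gap to the minimax rate for smoothness up to two (Corollary 13).

### 1.4 Outline

Section 2 states the optimality conditions and relates support vectors to false alarms. Section 3 derives the limit of the sphere, and Section 4 treats arbitrary bandwidths. Section 5 establishes the connection to the Parzen estimator. Section 6 concludes. Two analytic lemmas are proved in the appendices.

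## 2 The Convex Form of SVDD and Its Support Vectors

Throughout, $b$ is fixed, $\bar b=\max\{1,b\}$, and $Z$ is a standard Gaussian vector. We call $\nu$ *admissible* if
$$
\boxed{n\nu<n_+ .}
$$
A fixed $\nu<\int p$ is admissible except with exponentially small probability. For inadmissible $\nu$, all estimated regions are empty by convention. The optimal radius need not be unique, and our results hold for any measurable choice of it.

Let $c_i=1$ if $Y_i=1$ and $c_i=b$ otherwise. Since $\|\Phi(x)\|$ is constant, the dual problem is
$$
\min_\alpha\ \sum_{i,j}Y_iY_j\alpha_i\alpha_jK_\sigma(X_i-X_j)\quad\text{subject to}\quad\sum_iY_i\alpha_i=n\nu,\quad0\le\alpha_i\le c_i. \tag{$\mathcal D$}
$$
The points $X_i$ are almost surely distinct, so the objective is strictly convex. To a vector $\alpha$ we associate
$$
\mu^\pm=\frac1n\sum_{Y_i=\pm1}\alpha_i\delta_{X_i},\qquad\mu=\mu^+-\mu^-,\qquad f=K_\sigma*\mu . \tag{2.1}
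$$
By the Karush–Kuhn–Tucker conditions, a feasible $\alpha$ solves $(\mathcal D)$ if and only if some $\rho\in\mathbb R$ satisfies
$$
Y_i(f(X_i)-\rho)>0\ \Rightarrow\ \alpha_i=0,\qquad Y_i(f(X_i)-\rho)<0\ \Rightarrow\ \alpha_i=c_i . \tag{2.2}
$$
A *support vector* is an example with $\alpha_i>0$. The following is the zero-margin case of results of Liu et al. (2024, Sections 2–4).

**Proposition 1 (Liu et al., 2024).** *If $\nu$ is admissible, then $(\mathcal F)$ has a global minimizer. For every global minimizer, the pair $(f,\rho)$ in (1.1) satisfies (2.1) and (2.2), where $\alpha$ solves $(\mathcal D)$.*

Let $\hat p=K_\sigma*P_n^+$ be the Parzen estimator, and let $v=K_{\sigma/\sqrt2}*\mu$. We will use the relations
$$
f\le K_\sigma*\mu^+\le\hat p,\qquad\int f=\int v=\nu,\qquad\|v\|_2^2=\int f\,d\mu\le\nu\rho . \tag{2.3}
$$
The last inequality holds because $\alpha_iY_i(f(X_i)-\rho)\le0$ for each $i$. The objective of $(\mathcal D)$ equals $n^2\|v\|_2^2$.

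**Lemma 2.** *For every $\nu_0>0$ there are $\rho_0,c>0$ such that, with probability at least $1-e^{-cn}$, we have $\rho\ge\rho_0$ for all $\sigma\le1$ and all admissible $\nu\ge\nu_0$.*

**Proof.** Choose $L$ such that $\Pr(\|X\|>L)$ and $\Pr(\|Z\|>L)$ are at most $\nu_0/(8\bar b)$. By Hoeffding's inequality, $P_n(\|x\|>L)\le\nu_0/(4\bar b)$ with the stated probability.

Let $D$ be the ball of radius $2L$ about the origin. Since $\mu^++\mu^-\le\bar bP_n$, we get $\int_{D^c}|v|\le\nu/2$, and hence $\int_Dv\ge\nu/2$. By (2.3) and the Cauchy–Schwarz inequality, $\nu\rho\ge\nu^2/(4|D|)$. Take $\rho_0=\nu_0/(4|D|)$. ∎

The next lemma shows that a region containing many support vectors produces many false alarms. The counting argument is that of Campi and Garatti (2021). We localize it to a set $B$, and we allow negative examples and a non-unique radius.

**Lemma 3.** *Fix $\sigma$, $\nu$, a Borel set $B$ and $\varepsilon\in(0,1]$. Outside an event of probability at most $3ne^{-n\varepsilon^2/4}$, if $\nu$ is admissible then every optimal sphere satisfies*
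$$
P^+(B\setminus A)\ \ge\ \mu^+(B)-2\varepsilon .
$$

**Proof.** We may assume $P^+(B)>0$. Condition on the indices of the positive examples in $B$, say $m\ge1$ of them, and on the collection $W$ of all other examples. These $m$ points are independent with law $Q=P^+(\cdot\cap B)/P^+(B)$.

For a finite set $T\subset B$ of positive examples, let $\mathcal D(T)$ be the dual problem on $W\cup T$. The constants $n$ and $\nu$ in $(\mathcal D)$ and (2.1) are kept fixed, whatever the size of $T$. If $\mathcal D(T)$ is feasible, let $f_T$ be given by its solution.

The numbers $\rho$ satisfying (2.2) form a nonempty closed interval. It is bounded below, because some positive example is a support vector. Let $\rho_T$ be its minimum, and put $V(T)=Q(f_T<\rho_T)$. Call $S$ *irreducible* if $\mathcal D(S)$ is feasible and every point of $S$ is a support vector.

For $S\subset T$, the following statements are equivalent:

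(a) $\mathcal D(T)$ is feasible, and its support vectors in $T$ are exactly the points of $S$.

(b) $S$ is irreducible, and $f_S\ge\rho_S$ on $T\setminus S$.

Under (a), deleting the zero multipliers of $T\setminus S$ preserves (2.2). Hence $f_S=f_T$, and $\rho_S\le\rho_T\le f_S$ on $T\setminus S$. Under (b), appending zero multipliers preserves (2.2) with $\rho=\rho_S$. This gives (a) and $\rho_T\le\rho_S$. In particular, both statements imply $V(T)=V(S)$.

Let $S$ consist of $k$ independent draws from $Q$, and let $I$ be the indicator that it is irreducible. For a set $T$ of $M\ge k$ independent draws, the events (a) belonging to different subsets are disjoint. Therefore
$$
\binom Mk\,\mathbb E\big[I\,(1-V(S))^{M-k}\big]\le1\qquad\text{for every }M\ge k. \tag{2.4}
$$

Now let $T$ be the $m$ actual points. Fix $k$ with $\varepsilon n\le k\le m$, and put $u=(k-\varepsilon n)/m$ and $j=\lfloor\varepsilon n/2\rfloor$. By (2.4) with $M=m+j$, the probability that $T$ contains exactly $k$ support vectors and $V(T)\le u$ is
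$$
\binom mk\mathbb E\big[I\,1_{V(S)\le u}(1-V(S))^{m-k}\big]\le\frac{\binom mk}{\binom{m+j}k(1-u)^j}=\prod_{i=1}^j\frac{m+i-k}{(m+i)(1-u)} .
$$
Each factor is at most $1-\varepsilon/2$, because $(m+j-k)/m\le1-u-\varepsilon/2$. The product is thus at most $2e^{-n\varepsilon^2/4}$.

Summing over $k$, the actual number $k$ of support vectors in $T$ satisfies $mV(T)\ge k-\varepsilon n$, except with probability $2ne^{-n\varepsilon^2/4}$. By Hoeffding's inequality, $P^+(B)\ge m/n-\varepsilon$ except with probability $e^{-2n\varepsilon^2}$. Since $\rho\ge\rho_T$ and $\mu^+(B)\le k/n$, we conclude that
$$
P^+(B\setminus A)\ge P^+(B)V(T)\ge k/n-2\varepsilon\ge\mu^+(B)-2\varepsilon .\qquad∎
$$

## 3 The Limit of the Optimal Sphere

In this section $\nu\in(0,\int p)$ is fixed and $f_*=\min\{p,t\}$. No regularity of $p$ or $q$ is assumed. The main result concerns bandwidths $\sigma=\sigma_n$ with
$$
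\boxed{\sigma\to0,\qquad n\sigma^{2d}\to\infty .} \tag{3.1}
$$

**Theorem 4.** *Suppose (3.1) holds, and let*
$$
\theta(x)=\frac{(p(x)-t)_+}{p(x)+b\,q(x)},
$$
*with $0/0=0$. For every integrable or bounded measurable function $\phi$,*
$$
\int_A\phi\ \longrightarrow\ \int\phi\,\theta\qquad\text{in probability.}
$$

We first find the limit of $\mu$, and then recover the region from $\mu$.

### 3.1 Limit of the sphere center

The truncated density was identified by Vert and Vert (2006). We need a version that allows a free offset, negative examples and arbitrary densities.

**Lemma 5.** *If $\sigma\to0$ and $n\sigma^d\to\infty$, then $\mu(B)\to\int_Bf_*$ in probability for every bounded box $B$.*

**Proof.** Let $t'>t$ and $h=\min\{1,t'/p\}$, so that $\int hp>\nu$. With probability tending to one, the measure $hP_n^+$ has mass at least $\nu$. It can then be scaled down to a feasible point of $(\mathcal D)$, which gives $\|v\|_2\le\|K_{\sigma/\sqrt2}*(hP_n^+)\|_2$. Moreover,
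$$
\mathbb E\|K_{\sigma/\sqrt2}*(hP_n^+-hP^+)\|_2^2\le\frac{K_\sigma(0)}n\to0,\qquad\|K_{\sigma/\sqrt2}*(hp)\|_2\le\|\min\{p,t'\}\|_2 .
$$
Letting $t'\downarrow t$ yields $\|v\|_2\le\|f_*\|_2+o_P(1)$.

Every subsequence therefore has a further subsequence along which, almost surely, $\limsup\|v\|_2\le\|f_*\|_2$ and $P_n^\pm\to P^\pm$ weakly. Fix such an outcome.

The measures $\mu^\pm\le\bar bP_n$ are tight. Any joint weak limit has densities $0\le g_+\le p$ and $0\le g_-\le bq$, and $g=g_+-g_-$ has integral $\nu$. Along the corresponding subsequence, $v\to g$ as distributions, so $\|g\|_2\le\|f_*\|_2$.

Wherever $f_*<t$, we have $g\le p=f_*$. Hence
$$
\int f_*(g-f_*)=\int(f_*-t)(g-f_*)\ge0 ,
$$
and so $\|g-f_*\|_2^2\le\|g\|_2^2-\|f_*\|_2^2\le0$. Every limit thus satisfies $g=f_*$. The claim follows because the boundary of $B$ is null. ∎

### 3.2 Limit of the accepted region

Condition (2.2) does not determine the multipliers of examples lying exactly on the sphere. The next lemma shows that there are few such examples, even though $f-\rho$ is small throughout the plateau. Its proof is in Appendix A.

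**Lemma 6.** *Suppose (3.1) holds. For every bounded box $B$ and either sign, both $P_n^\pm(B\cap\{f>\rho\})$ and $P_n^\pm(B\cap\{f\ge\rho\})$ equal $P^\pm(B\cap A)+o_P(1)$.*

**Proof of Theorem 4.** By (2.2),
$$
\begin{aligned}
P_n^+(B\cap\{f<\rho\})&\le\mu^+(B)\le P_n^+(B\cap\{f\le\rho\}),\\
bP_n^-(B\cap\{f>\rho\})&\le\mu^-(B)\le bP_n^-(B\cap\{f\ge\rho\}).
\end{aligned}
$$
Put $w=p+bq$. For a bounded box $B$, Lemma 6 gives
$$
\mu(B)=\int_Bp-\int_{B\cap A}w+o_P(1).
$$
Comparing with Lemma 5, we obtain $\int_{B\cap A}w\to\int_B(p-t)_+=\int_B\theta w$.

Step functions are dense in $L^1(w\,dx)$, and $|1_A-\theta|\le1$. Hence $\int(1_A-\theta)\psi w\to0$ for every $\psi\in L^1(w\,dx)$. Taking $\psi=\phi/w$ proves the theorem for integrable $\phi$ that vanish on $N=\{w=0\}$.

On the event of Lemma 2, (2.3) gives $\rho_0|A\cap U|\le\int_U\hat p$ for every Borel set $U$. The expectation of the right side tends to $\int_Up$. Taking $U=N$ shows that $|A\cap N|\to0$ in probability, which extends the result to all integrable $\phi$.

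Finally, $\theta$ is integrable because it vanishes outside $\{p>t\}$. Taking $U$ to be the complement of a large ball therefore extends the result to bounded $\phi$. ∎

### 3.3 False alarms, volume and classification error

The set $\{p>t\}$ has positive measure, and $0<\theta<1$ on it.

**Corollary 7.** *Under (3.1), the following limits hold in probability.*

*(i) For every Borel set $G$,*
$$
P(A\triangle G)\to\int|\theta-1_G|\,dP\ \ge\ \int\min\{\theta,1-\theta\}\,dP>0 .
$$

*(ii) If $q=0$, then $P(A)\to1-\nu$ and $|A|\to\int(1-t/p)_+$. The latter exceeds the minimum volume of a set of mass $1-\nu$, unless $p$ is almost everywhere constant on $\{p>t\}$.*

*(iii) If $b=1$, the classification error $P^+(A^c)+P^-(A)$ tends to*
$$
\int\frac{2pq}{p+q}+\int f_*\frac{p-q}{p+q}.
$$

**Proof.** Each limit is an instance of Theorem 4. For the comparison in (ii), take $\lambda>0$ and a set $G$ of mass $1-\nu$ with $\{p>\lambda\}\subset G\subset\{p\ge\lambda\}$. Since $\int\theta p=P(G)$,
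$$
\lambda\Big(\int\theta-|G|\Big)=\int(\theta-1_G)(\lambda-p)\ge\int\min\{\theta,1-\theta\}\,|p-\lambda| .
$$
The right side is positive unless $p=\lambda$ almost everywhere on $\{p>t\}$. ∎

The first integral in (iii) is the asymptotic error of the nearest neighbor rule (Cover and Hart, 1967). The second is at most $\nu$ in absolute value.

**Example.** Let $p$ be any nondegenerate Gaussian density in the plane, with $q=0$ and $\nu=0.1$. Write $p=p_0e^{-u}$ with $p_0=\max p$, so that $|\{u\le s\}|=s/p_0$. Then $t=p_0e^{-s}$, where $(1+s)e^{-s}=0.1$, that is, $s\approx3.89$. The minimum volume set is the ellipse $G=\{u\le\ln10\}$. Theorem 4 gives
$$
P(G\setminus A)\to e^{-s}\ln10\approx0.047,\qquad\frac{|A|}{|G|}\to\frac{s-1+e^{-s}}{\ln10}\approx1.26 .
$$
In the limit, 47% of all false alarms come from inside the ellipse that the method is meant to recover.

## 4 Inconsistency for Arbitrary Bandwidths

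We now drop condition (3.1) and allow $\nu$ to vary.

### 4.1 Small bandwidths

**Theorem 8.** *Let $p,q$ be arbitrary, let $\nu_0>0$, and let $G$ be a Borel set with $P^+(G)>0$. There are $c,\sigma_0,n_0>0$ such that, for each $n\ge n_0$, $\sigma\le\sigma_0$ and $\nu\ge\nu_0$,*
$$
\Pr\big[P^+(A\triangle G)<c\big]\le e^{-cn}.
$$

**Proof.** Choose a point $x_0\in G$ with $p_0:=p(x_0)>0$ that is a Lebesgue point of both $p$ and $p1_{G^c}$. With $\rho_0$ from Lemma 2, put $\eta=\min\{p_0/12,\rho_0/20\}$. Choose a ball $B$ about $x_0$ so small that $\delta:=\eta|B|$ satisfies
$$
\delta\le P^+(G),\qquad\int_B|p-p_0|\le\delta,\qquad P^+(B\setminus G)\le\delta .
$$
Let $B'$ be the concentric ball of volume $|B|/2$. Choose $\sigma_0\le1$ such that $\int_{B'}K_\sigma(x-y)\,dx\le\delta$ for all $y\notin B$ and $\sigma\le\sigma_0$.

Assume the conclusions of Lemma 2 and of Lemma 3 with $\varepsilon=\delta/2$. They fail with exponentially small probability. Suppose that $P^+(A\triangle G)<\delta$. Then $A$ is nonempty, so $\nu$ is admissible.

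We have $P^+(B\setminus A)\le2\delta$, and hence $|B\setminus A|\le3\delta/p_0\le|B|/4$. It follows that $|B'\cap A|\ge|B|/4$. Since $K_\sigma*\mu^+\ge f\ge\rho_0$ on $A$,
$$
\frac{\rho_0|B|}4\le\int_{B'}K_\sigma*\mu^+\le\mu^+(B)+\delta\le P^+(B\setminus A)+2\delta\le4\delta\le\frac{\rho_0|B|}5 .
$$
This is a contradiction. ∎

### 4.2 Data-dependent hyperparameters

Let $q=0$, and let $\mathcal G_n\subset[\nu_0,1)\times(0,\infty)$ be a deterministic grid of $e^{o(n)}$ pairs $(\nu,\sigma)$. Call a set $G$ *unreachable* if, for every $\nu_0>0$ and every such sequence of grids,
$$
\liminf_{n\to\infty}\ \min_{(\nu,\sigma)\in\mathcal G_n}P(A\triangle G)>0\qquad\text{almost surely.}
$$
The minimum covers every rule for selecting from the grid, including an oracle that knows $p$.

**Theorem 9.** *Let $q=0$, $\mathbb E\|X\|^2<\infty$ and $0<P(G)<1$. Then $G$ is unreachable unless, up to a $P$-null set, it is a Euclidean ball or it satisfies*
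$$
G=\{K_\sigma*(p1_{G^c})\ge\rho\}\qquad\text{for some }\sigma,\rho>0. \tag{4.1}
$$

**Proof.** By Theorem 8, a union bound and the Borel–Cantelli lemma, almost surely all grid points with $\sigma\le\sigma_0$ give $P(A\triangle G)\ge c$ for large $n$. Also, almost surely, $P_n\to P$ weakly and $\|x\|^2$ is uniformly integrable under the measures $P_n$.

Fix such an outcome, and suppose that $P(A_n\triangle G)\to0$ along a subsequence of grid choices. Passing to a further subsequence, we have $\sigma_n\to\sigma\in[\sigma_0,\infty]$ and $\mu_n\to\mu_\infty$ weakly, where $\mu_\infty\le P$ has mass at least $\nu_0$.

If $\sigma<\infty$, then $f_n\to F=K_\sigma*\mu_\infty$ locally uniformly, and we may assume $\rho_n\to\rho\in[0,\infty]$. The function $F$ is positive, real analytic and nonconstant, so $\{F=\rho\}$ is null. Hence $G=\{F\ge\rho\}$ up to a $P$-null set, and $0<\rho<\infty$.

By (2.2), eventually $\mu_n=P_n$ on any given compact subset of $\{F<\rho\}$, and $\mu_n=0$ on any given compact subset of $\{F>\rho\}$. Thus $\mu_\infty$ has density $p1_{G^c}$, which gives (4.1).

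If $\sigma=\infty$, note that $A_n$ is a sublevel set of
$$
x\mapsto\int2\sigma_n^2\big(1-e^{-\|x-y\|^2/2\sigma_n^2}\big)\,d\mu_n(y).
$$
The integrand is at most $\|x-y\|^2$ and converges to it locally uniformly. By uniform integrability, these functions converge pointwise to $\int\|x-y\|^2d\mu_\infty(y)$. Along a subsequence, $1_{A_n}$ therefore converges almost everywhere to the indicator of a ball, of $\emptyset$ or of $\mathbb R^d$. The last two cases are excluded by $0<P(G)<1$. ∎

**Corollary 10.** *Let $q=0$, and let $p$ be a nondegenerate Gaussian density whose covariance is not a multiple of the identity. Then every minimum volume set of mass in $(0,1)$ is unreachable.*

**Proof.** We may assume that the mean is zero and the covariance is $\operatorname{diag}(s_1^2,\dots,s_d^2)$ with $s_1>s_2$. The minimum volume set $G=\{\sum_jx_j^2/s_j^2\le R^2\}$ is not a ball.

Suppose that (4.1) holds. By continuity, the entire function
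$$
F=K_\sigma*p-K_\sigma*(p1_G)
$$
equals $\rho$ on $\partial G$. Thus $F(z(\xi))=\rho$ for real $\xi$, where $z(\xi)=R(s_1\cos\xi,s_2\sin\xi,0,\dots,0)$. By the identity theorem, the same holds for complex $\xi$.

Take $\xi=i\tau$ and let $\tau\to\infty$. Then $\sum_jz_j^2\ge R^2(s_1^2-s_2^2)\cosh^2\tau$, while $\sum_jz_jy_j=O(\cosh\tau)$ uniformly over $y\in G$. Hence $K_\sigma*(p1_G)(z)\to0$. Also, $K_\sigma*p(z)$ is a constant multiple of
$$
\exp\Big[-\frac{R^2}2\Big(\frac{s_1^2}{s_1^2+\sigma^2}\cosh^2\tau-\frac{s_2^2}{s_2^2+\sigma^2}\sinh^2\tau\Big)\Big],
$$
which tends to zero. Thus $\rho=0$, a contradiction. The claim follows from Theorem 9. ∎

## 5 Connection to the Parzen Estimator

For $\lambda>0$, the set $A^\lambda=\{f\ge\lambda\}$ corresponds to the sphere with center $a$ and squared radius $r+2(\rho-\lambda)/\nu$. We show that these spheres behave optimally when $\lambda<t$.

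### 5.1 Uniform convergence

The main tool is a Liouville-type property of the Gaussian kernel, proved in Appendix B.

**Lemma 11.** *If $u\in L^\infty(\mathbb R^d)$ and $u\cdot(K_1*u)\le0$ almost everywhere, then $K_1*u=0$.*

Fix $\nu>0$. Call a family $\mathcal P$ of pairs $(p,q)$ *regular* if the following conditions hold:

- All $p$ and $q$ are bounded by a common constant $M$.
- The functions $p$ share a modulus of continuity.
- The laws $P$ are tight, and $\inf_{\mathcal P}\int p>\nu$.

**Theorem 12.** *Let $\mathcal P$ be regular and $\varepsilon>0$. There are $c,C,\sigma_0>0$ such that, for each $(p,q)\in\mathcal P$ and $\sigma\le\sigma_0$, the following hold with probability at least $1-Cne^{-cn\sigma^d}$.*

*(i) $\nu$ is admissible, $|\rho-t|\le\varepsilon$, and $\|f-\min\{p,t\}\|_\infty\le\varepsilon$.*

*(ii) For all $0<\lambda\le t-5\varepsilon$,*
$$
\{\hat p\ge\lambda+e^{-c/\sigma^2}\}\ \subset\ A^\lambda\ \subset\ \{\hat p\ge\lambda\}. \tag{5.1}
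$$

**Proof.** (i) For an integer $j\ge1$, partition $\mathbb R^d$ into cubes $J$ of side $\sigma/j$. Let $\mathcal E_j$ be the event that $|P_n^\pm(J)-P^\pm(J)|\le|J|/j$ for all cubes and both signs.

We first bound the probability that $\mathcal E_j$ fails. Fix a sign, put $s=n|J|/j$, and suppose $s\ge4$. At most $n$ cubes have expected count at least $s/2$, and Bernstein's inequality applies to each of them. Any other cube violates the condition only if it contains more than $s$ examples. For such cubes we condition on one example, apply Bernstein's inequality to the number of other examples in its cube, and sum over the $n$ examples. This gives
$$
\Pr(\mathcal E_j^c)\le C_jne^{-c_jn\sigma^d}.
$$
Enlarging $C_j$ covers the case $s<4$.

It now suffices to show that, for some $j$, the conditions $\sigma\le1/j$ and $\mathcal E_j$ imply (i). Suppose not, and take a counterexample for each $j$, with densities $(p_j,q_j)$, bandwidth $\sigma_j\le1/j$ and a sample satisfying $\mathcal E_j$.

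By regularity and the Arzelà–Ascoli theorem, we may assume that $p_j\to p$ uniformly and in $L^1$. Then $\int p>\nu$, and the solutions of (1.2) satisfy $t_j\to t$. By $\mathcal E_j$, the empirical measures are tight and $\nu$ is eventually admissible. Let $(f_j,\rho_j)$ be the solutions that violate (i). By (2.3), we may assume that $\rho_j\to\rho_\infty\in[0,\infty]$. We claim that
$$
\|f_j-\min\{p,\rho_\infty\}\|_\infty\to0. \tag{5.2}
$$

Take any points $x_j$, and pass to a subsequence along which $p(x_j)\to h$. Rescale each measure $\omega$ to $\tilde\omega(E)=\sigma_j^{-d}\omega(x_j+\sigma_jE)$. By $\mathcal E_j$, the rescaled empirical measures have uniformly bounded mass on unit cubes. The positive one converges vaguely to $h\,dz$, and every vague limit of the negative one has density at most $M$.

Along a further subsequence, $\tilde\mu_j$ therefore converges vaguely to a measure with a bounded density $g\le h$. Moreover,
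$$
f_j(x_j+\sigma_jz)=K_1*\tilde\mu_j(z)\ \longrightarrow\ F(z):=K_1*g(z)
$$
locally uniformly. Passing to the limit in (2.2) on compact subsets gives, almost everywhere,
$$
g=h\ \text{ on }\{F<\rho_\infty\},\qquad g\le0\ \text{ on }\{F>\rho_\infty\}. \tag{5.3}
$$

There are two cases.

- Suppose $h\le\rho_\infty$. If $g<h$ on a set of positive measure, then $F<h\le\rho_\infty$ everywhere, contradicting (5.3). Hence $F\equiv h$.
- Suppose $h>\rho_\infty$. By (5.3), $u=g-\rho_\infty$ satisfies the hypothesis of Lemma 11. Hence $F\equiv\rho_\infty$.

In both cases $f_j(x_j)\to\min\{h,\rho_\infty\}$. Since the points and the initial subsequence were arbitrary, (5.2) follows.

The empirical measures are tight and $|f|\le\bar bK_\sigma*P_n$, so the tails of the $f_j$ are uniformly small in $L^1$. From $\int f_j=\nu$ and (5.2) we get $\int\min\{p,\rho_\infty\}=\nu$, that is, $\rho_\infty=t$. Thus (i) holds for large $j$, a contradiction.

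(ii) The second inclusion follows from $f\le\hat p$. For the first, choose $\delta>0$ such that $|p(x)-p(y)|\le\varepsilon$ whenever $\|x-y\|\le\delta$.

If $p(x)\ge\lambda+\varepsilon$, then $f(x)\ge\lambda$ by (i). Otherwise, (i) gives $f<\lambda+3\varepsilon<\rho$ on the ball of radius $\delta$ about $x$. By (2.2), the nonnegative measure $P_n^+-\mu$ vanishes on this ball. Its total mass is at most $\bar b$, so for small $\sigma$,
$$
\hat p(x)-f(x)\le\bar bK_\sigma(0)e^{-\delta^2/2\sigma^2}\le e^{-c/\sigma^2}.
$$
This proves the first inclusion. ∎

The sets on both sides of (5.1) do not involve the locations of the negative examples. Negative examples thus change the limit of the optimal sphere, but have essentially no effect on larger ones.

### 5.2 Rates of convergence

The excess mass loss of a set $U$ at level $\lambda$ is
$$
\mathcal L(U)=\int_{U\triangle\{p\ge\lambda\}}|p-\lambda| .
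$$
For $1<\beta\le2$, we call a function $\beta$-Hölder if its gradient is $(\beta-1)$-Hölder.

**Corollary 13.** *Let $0<\beta\le2$ and $\lambda,\gamma,u_0,C_0>0$. Let $\mathcal P$ be a regular family with $\inf_{\mathcal P}t>\lambda$. Suppose that its functions $p$ are $\beta$-Hölder with a common constant and satisfy*
$$
\big|\{0<|p-\lambda|\le u\}\big|\le C_0u^\gamma\qquad(0<u\le u_0).
$$
*With $\sigma=n^{-1/(2\beta+d)}$,*
$$
\sup_{\mathcal P}\ \mathbb E\,\mathcal L(A^\lambda)=O\big(n^{-\beta(1+\gamma)/(2\beta+d)}\big).
$$

**Proof.** Apply Theorem 12 with $\varepsilon\le\min\{1,u_0,(\inf t-\lambda)/5\}$. Since $f\le\hat p$, we always have $\mathcal L(A^\lambda)\le\int p+\lambda|A^\lambda|\le2$. The exceptional event is therefore negligible.

Outside that event, let $x$ lie in the symmetric difference, and put $u=|p(x)-\lambda|$. By (i), $u\le\varepsilon$. By (ii), $|\hat p(x)-p(x)|\ge u-e^{-c/\sigma^2}$.

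The bias of $\hat p(x)$ is $O(\sigma^\beta)$. It is an average of independent terms whose size and variance are $O(\sigma^{-d})$. Since $n\sigma^d=\sigma^{-2\beta}$, Bernstein's inequality bounds the probability of this deviation by $Ce^{-cu^2/\sigma^{2\beta}}$.

Integrating over $\{0<u\le\sigma^\beta\}$ and over the shells $\{2^{l-1}\sigma^\beta<u\le\min(2^l\sigma^\beta,\varepsilon)\}$, $l\ge1$, bounds the contribution to $\mathbb E\,\mathcal L(A^\lambda)$ by
$$
C\sigma^{\beta(1+\gamma)}\Big(1+\sum_{l\ge1}2^{l(1+\gamma)}e^{-c4^{l-1}}\Big)=O(\sigma^{\beta(1+\gamma)}).\qquad∎
$$

Rigollet and Vert (2009) showed that this exponent is minimax optimal under such smoothness and margin assumptions when $\beta\gamma\le d$. The requirement $t>\lambda$ is equivalent to $\nu>\int\min\{p,\lambda\}$. If instead $t<\lambda$, Theorem 12(i) shows that $A^\lambda$ is empty with high probability. This specifies how far $\nu$ must be increased in a recalibration scheme like that of Thomas et al. (2015).

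## 6 Conclusion

The decision region of Gaussian SVDD, and hence of the Gaussian one-class SVM, is not a consistent estimator of minimum volume sets. With a slowly vanishing bandwidth, it accepts the local fraction $(p-t)_+/(p+bq)$ of space. For non-spherical Gaussian data, tuning over any subexponential grid does not remove the error. A larger sphere with the same center behaves like a Parzen level set and attains the optimal rate.

Two questions remain. Our negative results require $\nu$ to stay away from zero, so they do not cover $\nu\to0$, the regime used for support estimation. Also, Theorem 8 proves inconsistency for all small bandwidths, but we have identified the exact limit only when $n\sigma^{2d}\to\infty$.

## Appendix A. Proof of Lemma 6

We use two published results.

- *Remez inequality* (Brudnyi and Ganzburg, 1973). Let $D\subset\mathbb R^d$ be a convex body, let $E\subset D$ have positive measure, and let $T$ be a polynomial of degree at most $k$. Then $\sup_D|T|\le(4d|D|/|E|)^k\sup_E|T|$.
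- *Uniform convergence* (Devroye and Lugosi, 2001, Chapters 3 and 4). Over a class of sets of VC dimension $V$, the expected maximal deviation of empirical from true probabilities is $O(\sqrt{V/n})$. If $T$ ranges over a linear space of dimension $V$, the classes $\{T>0\}$ and $\{T\ge0\}$ each have VC dimension at most $V$.

Work on the event that $\nu$ is admissible and $\rho\ge\rho_0$. Let $D\supset B$ be a closed ball about the origin, of radius $L$, with $|D|\ge2/\rho_0$. Since $f\le\hat p$ and $\int\hat p\le1$, some point of $D$ has $f\le\rho_0/2$. Hence
$$
\sup_D|f-\rho|\ge\rho_0/2. \tag{A.1}
$$

We have $K_\sigma(x)=K_\sigma(0)\,\mathbb E\,e^{i\langle Z,x\rangle/\sigma}$ and $\mathbb E|Z_1|^k\le\sqrt{(2k-1)!!}\le k^{k/2}$. Every $k$-th derivative of $f$ along a unit direction is therefore bounded by $\bar bK_\sigma(0)\sigma^{-k}k^{k/2}$.

Fix $\varepsilon\in(0,1)$ and put $k=\lceil(8edL/(\varepsilon\sigma))^2\rceil$. Let $T$ be the Taylor polynomial of $f-\rho$ at the origin, of degree less than $k$. Using $k!\ge(k/e)^k$, we obtain
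$$
\sup_D|f-\rho-T|\le\bar bK_\sigma(0)\Big(\frac{eL}{\sigma\sqrt k}\Big)^k\le\eta:=\bar bK_\sigma(0)\Big(\frac\varepsilon{8d}\Big)^k .
$$

Let $E=\{x\in D:|T(x)|\le\eta\}$. If $|E|\ge\varepsilon|D|$, the Remez inequality gives
$$
\sup_D|f-\rho|\le\eta+(4d/\varepsilon)^k\eta\le2\bar bK_\sigma(0)2^{-k}.
$$
The right side tends to zero as $\sigma\to0$, contradicting (A.1). Thus $|E|<\varepsilon|D|$ for all large $n$.

Within $D$ we have
$$
\{T>\eta\}\subset\{f>\rho\}\subset\{f\ge\rho\}\subset\{T\ge-\eta\},
$$
and the two outer sets differ by $E$. Polynomials of degree less than $k$ form a space of dimension at most $k^d=O(\sigma^{-2d})=o(n)$. By uniform convergence, $P_n^\pm$ and $P^\pm$ differ by $o_P(1)$ on the intersections of the two outer sets with $B$.

Both quantities in the lemma are therefore within $P^\pm(E)+o_P(1)$ of $P^\pm(B\cap A)$. By absolute continuity, $\sup\{P(E):|E|\le\varepsilon|D|\}\to0$ as $\varepsilon\to0$. ∎

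## Appendix B. Proof of Lemma 11

Let $\varphi=K_{1/\sqrt2}$ and $v=\varphi*u$, so that $K_1*u=\varphi*v$. The function $v$ and all its derivatives are bounded. For $L\ge1$, put
$$
\chi(x)=(1+\|x\|^2/L^2)^{-d/2},\qquad w=\chi^2,\qquad\zeta=\chi v,\qquad E_L=\|\zeta\|_2^2<\infty .
$$
Constants below do not depend on $L$. We have $\int w=CL^d$ and $w(x+z)\le2^d(1+\|z\|^2)^dw(x)$. Each $\psi\in\{\chi,1/\chi,w\}$ satisfies $|\partial^\kappa\psi|\le C_\kappa L^{-|\kappa|}\psi$ for every multi-index $\kappa$.

By the hypothesis and Fubini's theorem,
$$
0\ge\int w\,u\,(K_1*u)=\int v\cdot\big(\varphi*(wu)\big). \tag{B.1}
$$
Expanding $w(x+z)$ about $x$ to order $d$ gives
$$
\varphi*(wu)(x)=w(x)v(x)+\sum_{1\le|\kappa|\le d}\frac{\partial^\kappa w(x)}{\kappa!}\,v_\kappa(x)+O\big(L^{-d-1}w(x)\big),
$$
where $v_\kappa(x)=\int z^\kappa\varphi(z)u(x+z)\,dz$.

Because $\varphi$ is Gaussian, $z^\kappa\varphi(z)$ is a linear combination of derivatives of $\varphi$ of order at most $|\kappa|$. Hence $v_\kappa$ is a linear combination of derivatives of $v$ of order at most $d$. The Leibniz rule applied to $v=\zeta/\chi$ then gives $\|\chi v_\kappa\|_2\le C\|\zeta\|_{H^d}$, where $H^s$ is the $L^2$ Sobolev space. Substituting into (B.1), we obtain
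$$
E_L\le CL^{-1}E_L^{1/2}\|\zeta\|_{H^d}+CL^{-1}. \tag{B.2}
$$

Since the derivatives of $v$ are bounded, $\|\zeta\|_{H^{d^2}}\le CL^{d/2}$. Hölder's inequality on the Fourier side gives
$$
\|\zeta\|_{H^d}\le\|\zeta\|_2^{1-1/d}\,\|\zeta\|_{H^{d^2}}^{1/d}\le CE_L^{1/2-1/(2d)}L^{1/2}.
$$
Together with (B.2), this yields
$$
E_L\le CL^{-1/2}E_L^{1-1/(2d)}+CL^{-1}\le C'L^{-1/2}(1+E_L).
$$
Thus $E_L\to0$ as $L\to\infty$. But $E_L$ is nondecreasing in $L$, so $v=0$ and $K_1*u=0$. ∎
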